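# Heteroscedastic semiparametric transformation models: lower bounds and the efficiency of profile likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\Lambda_\vartheta(Y)=m(X)+\sigma(X)\varepsilon$, where $\Lambda_\vartheta$ is a parametric transformation, $m$ and $\sigma$ are unknown, and $\varepsilon$ is independent of $X$ with unknown density. Neumeyer, Noh and Van Keilegom state that the profile likelihood estimator of $\vartheta$ has the variance it would have if all nonparametric components were known. We show that in general no estimator has this variance.

We assume infinitely differentiable components of polynomial growth and a positive, rapidly decreasing error density. First, we derive the actual limit law of the estimator, for positive kernels and a stated range of tuning parameters. Second, we determine the efficiency bound and attain it. Let $\kappa\ge1$ be the largest inefficiency of the sample mean and standard deviation in the location-scale family of the errors. It equals one only for normal errors. The actual variance is at most $\kappa$ times the stated one, and at most $(1+\kappa)^2/(4\kappa)$ times the efficiency bound. For each admissible error law both constants are sharp as the transformation family and the regression function vary. For a fixed one-parameter family both ratios are unbounded as the error law varies.

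**Key words:** efficiency bound, Kantorovich inequality, local polynomial estimator, location-scale model, profile likelihood estimator

**AMS classification:** 62G05, 62G08, 62G20

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample of a $d$-dimensional covariate and a real response. Since Box and Cox (1964) it has been customary to transform the response so that a simple regression model fits. Linton, Sperlich and Van Keilegom (2008) combined a parametric transformation with a nonparametric regression function and an unknown error law. Neumeyer, Noh and Van Keilegom (2016), henceforth NNV, added a variance function:

$$\Lambda_{\vartheta_0}(Y)=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\perp X,\quad E\varepsilon=0,\quad E\varepsilon^2=1.\tag{1.1}$$

Both papers estimate $\vartheta_0$ by profile likelihood. This estimator is also the first step in estimating the error distribution, see Heuchenne, Samb and Van Keilegom (2015). Colling and Van Keilegom (2020) proposed alternatives for the homoscedastic model. Nonparametric transformations are treated by Chiappori, Komunjer and Kristensen (2015) and, under heteroscedasticity, by Kloodt (2020).

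Theorem 2.1 of NNV asserts that estimating the nonparametric components leaves the asymptotic variance of the profile likelihood estimator unchanged. It extends Theorem 4.1 of Linton *et al.* (2008). We call the asserted variance the oracle variance $\Sigma_{\rm or}$. Such a conclusion is expected when the nuisance parameters are profiled along a least favourable curve, see Severini and Wong (1992). Otherwise there is an adjustment term, see Newey (1994). Here $m$ and $\sigma$ are fitted through moments, which corresponds to a normal likelihood, while the criterion uses the actual error density. So there is reason to ask whether $\Sigma_{\rm or}$ can be attained, and how far the estimator can be improved.

We answer both questions. The first answer is negative. We give distributions that satisfy the assumptions of NNV and on which *no* estimator has the asserted limit law throughout. Their Theorem 2.1 is therefore false as stated, and no choice of kernel, bandwidth or trimming repairs it. We derive the actual variance $\Sigma_{\rm pl}$, which contains an additional term. The term vanishes for normal errors, the case in which NNV simulate their estimator.

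For the second question we determine the efficiency bound $\Sigma_{\rm eff}$ and attain it by a correction built from the process that NNV use for testing. We then prove

$$\Sigma_{\rm or}\le\Sigma_{\rm eff}\le\Sigma_{\rm pl}\le\kappa\,\Sigma_{\rm or},\qquad \Sigma_{\rm pl}\le\frac{(1+\kappa)^2}{4\kappa}\,\Sigma_{\rm eff},\tag{1.2}$$

where $\kappa$ depends on the error law alone. Both constants are sharp for every error law that we allow. When $\kappa$ is close to one, the variance formula can thus be wrong to first order in $\kappa-1$, while the estimator loses efficiency only to second order. In general both discrepancies can be arbitrarily large.

Our smoothness and tail conditions are stronger than those of NNV. They cover the sinh-arcsinh transformations of Jones and Pewsey (2009), but not the Box-Cox or Yeo-Johnson families. This does not weaken the counterexamples, but it limits the scope of the positive results.

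We know of no earlier correction of the oracle formula, or of bounds like (1.2) in this model. The lower bound uses the Hájek-Le Cam theory. The second constant in (1.2) is that of the Kantorovich inequality, familiar from the inefficiency of least squares; see Bloomfield and Watson (1975) and, for the matrix form, Marshall and Olkin (1990). Attaining a bound through a growing number of moment conditions follows Newey (1988). Kernel entropy estimators based on observed data were studied by Joe (1989) and Hall and Morton (1993). We need an expansion for residuals that can be differentiated in $\vartheta$.

Section 2 gives the limit law of the estimator. Section 3 contains the lower bound, the efficient estimator and the comparison (1.2), and Section 4 gives examples. Conditions and proofs are in Appendices A, B and C.

## 2 Estimation of the transformation parameter

### 2.1 The estimator and the oracle variance

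For $\vartheta\in\Theta\subset\mathbb R^k$ let $m_\vartheta(x)$ and $\sigma^2_\vartheta(x)$ be the conditional mean and variance of $\Lambda_\vartheta(Y)$ given $X=x$. Put $\varepsilon(\vartheta)=\{\Lambda_\vartheta(Y)-m_\vartheta(X)\}/\sigma_\vartheta(X)$. Let $f_\vartheta$ and $f_\vartheta(\cdot|x)$ be its marginal and conditional densities, and let $f=f_{\vartheta_0}$. A dot denotes the gradient in $\vartheta$, and a prime the derivative in the response or error variable. Sample means are written $\mathbb P_n$.

Let $\hat m_\vartheta$ and $\hat s_\vartheta$ be the local polynomial regressions of $\Lambda_\vartheta(Y)$ and $\Lambda_\vartheta(Y)^2$ on $X$, with degree $p$, kernel $K$ and bandwidth $h$. Put $\hat\sigma^2_\vartheta=\hat s_\vartheta-\hat m_\vartheta^2$ and

$$\hat\varepsilon_i(\vartheta)=\frac{\Lambda_\vartheta(Y_i)-\hat m_\vartheta(X_i)}{\hat\sigma_\vartheta(X_i)},\qquad \hat f_\vartheta(y)=\frac1{nb}\sum_{j=1}^nL\Big(\frac{y-\hat\varepsilon_j(\vartheta)}b\Big).$$

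The profile likelihood estimator $\hat\vartheta$ maximizes

$$M_n(\vartheta)=\frac1n\sum_{i=1}^n\Big\{\log\hat f_\vartheta(\hat\varepsilon_i(\vartheta))+\log\Lambda'_\vartheta(Y_i)-\log\hat\sigma_\vartheta(X_i)\Big\}.$$

NNV assume a higher order kernel $L$, for which $\hat f_\vartheta$ can be negative, and use the normal kernel in their simulations. We take $L$ positive, and we do not trim.

The population counterpart of the fitted model is the conditional density

$$p_\vartheta(y|x)=f_\vartheta\Big(\frac{\Lambda_\vartheta(y)-m_\vartheta(x)}{\sigma_\vartheta(x)}\Big)\frac{\Lambda_\vartheta'(y)}{\sigma_\vartheta(x)}.$$

Let $g=g(X,\varepsilon)$ be its score at $\vartheta_0$, and let $I=Egg^\top$. By the information identity, the matrix $\Gamma$ of NNV equals $-I$. Their theorem therefore asserts the influence function $I^{-1}g$ and the variance

$$\Sigma_{\rm or}=I^{-1}.$$

Define

$$\rho(e)=\Big(e,\ \frac{e^2-1}2\Big)^\top,\qquad \ell(e)=-\Big(\frac{f'(e)}{f(e)},\ 1+e\frac{f'(e)}{f(e)}\Big)^\top.$$

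Thus $\rho$ is the influence function of the sample mean and standard deviation, and $\ell$ is the score for location and scale. Both are evaluated at $\varepsilon$ unless indicated. Put

$$V=E\rho\rho^\top,\qquad J=E\ell\ell^\top,\qquad \beta(x)=E[g\ell^\top|X=x].$$

Finally let $w=\dot\Lambda_{\vartheta_0}\circ\Lambda_{\vartheta_0}^{-1}$, and let $\Pi$ be the projection in $L^2(f)$ onto the affine functions of $e$.

**Proposition 2.1.** *Assume (c1)–(c3) of Appendix A. Put*

$$u(x,e)=(1-\Pi)\frac{w(m(x)+\sigma(x)e)}{\sigma(x)},\qquad v(x,e)=u(x,e)-Eu(X,e).$$

*Then $\dot\varepsilon(\vartheta_0)=u(X,\varepsilon)$ and $g=(fv)'/f$. Moreover,*

$$E[g|X]=0,\qquad E[g|\varepsilon]=0,\qquad E[g\rho^\top|X]=0,\qquad E\ell\rho^\top=\mathrm{Id}.\tag{2.1}$$

### 2.2 The asymptotic distribution

**Theorem 2.2.** *Assume (c1)–(c5), and let $\psi=g-\beta(X)\rho$. Then*

$$\hat\vartheta-\vartheta_0=I^{-1}\mathbb P_n\psi+o_P(n^{-1/2}).$$

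*Hence $\sqrt n(\hat\vartheta-\vartheta_0)\to N(0,\Sigma_{\rm pl})$ in distribution, where*

$$\Sigma_{\rm pl}=\Sigma_{\rm or}+I^{-1}E[\beta(X)V\beta(X)^\top]I^{-1}.$$

*If $k=1$, then $2n\{M_n(\hat\vartheta)-M_n(\vartheta_0)\}\to(\Sigma_{\rm pl}/\Sigma_{\rm or})\chi^2_1$ in distribution.*

The oracle formula is thus correct exactly when $\beta\equiv0$. By (2.1) we always have $E\beta(X)=0$, but that is not enough. For $k=1$ and $\beta\not\equiv0$, confidence sets based on the oracle formula or on the usual likelihood ratio calibration undercover.

The results on testing in Section 3 of NNV are formulated for any asymptotically linear estimator and are not contradicted. For the profile likelihood estimator, $I^{-1}\psi$ is the influence function to insert there.

## 3 Bounding the attainable variance

### 3.1 A lower bound for all estimators

Define

$$s=g-\beta(X)J^{-1}\ell,\qquad \Sigma_{\rm eff}=(Ess^\top)^{-1}=\big(I-E[\beta(X)J^{-1}\beta(X)^\top]\big)^{-1}.$$

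The inverse exists when $I$ is nonsingular. Indeed $E[s\rho^\top|X]=-\beta J^{-1}$, so $a^\top s=0$ forces $a^\top\beta=0$ and then $a^\top g=0$.

**Theorem 3.1.** *Let $P$ satisfy (1.1) and (c1)–(c4). There is a family $P_t$, for $t$ near $\vartheta_0$, with $P_{\vartheta_0}=P$, whose members satisfy (1.1) and (c1)–(c4) with transformation parameter $t$, and which has the following properties.*

*(i) For all estimators $\bar\vartheta_n$ and all $a\in\mathbb R^k$,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|t-\vartheta_0|\le c/\sqrt n}nE_t\{a^\top(\bar\vartheta_n-t)\}^2\ge a^\top\Sigma_{\rm eff}\,a.$$

*(ii) If $\beta\not\equiv0$, no estimator satisfies $\sqrt n(\bar\vartheta_n-t)\to N(0,\Sigma_{\rm or}(P_t))$ under $P_t$ for all $t$ in a neighbourhood of $\vartheta_0$.*

*(iii) If (c6) holds and $\Theta$ is a sufficiently small interval around $\vartheta_0$, then every $P_t$ with $t$ near $\vartheta_0$ satisfies assumptions (a4)–(a7) of NNV.*

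The remaining assumptions (a1)–(a3) of NNV concern only kernels and bandwidths. So any example with (c6) and $\beta\not\equiv0$ refutes their Theorem 2.1, however negative values of $\hat f_\vartheta$ are handled. Section 4.1 gives one. This argument does not use Theorem 2.2.

### 3.2 An estimator that attains the bound

Fix smooth functions $a_r(x)$ and $\varphi_r(e)$, $r\ge1$, that are bounded by one together with their first two derivatives. Require that the products $a_r\varphi_r$ span a dense subspace of $L^2$ under every law of $(X,\varepsilon)$. Suitable multiples of sines and cosines with rational frequencies will do. For $r\le r_n=\lceil\log n\rceil$ put

$$Z_r(\vartheta)=\frac1n\sum_{i=1}^n\{a_r(X_i)-\mathbb P_na_r\}\varphi_r(\hat\varepsilon_i(\vartheta)).$$

Then $\sqrt nZ_r(\hat\vartheta)$ is the integral of $a_r\varphi_r$ with respect to the independence process $S_n$ of NNV.

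Write $\hat\varepsilon_i=\hat\varepsilon_i(\hat\vartheta)$. Let $\hat\mu_r$ and $\hat\nu_r$ be the sample means of $\varphi_r(\hat\varepsilon_i)$ and $\varphi_r'(\hat\varepsilon_i)(1,\hat\varepsilon_i)^\top$, and put

$$\hat\xi_{ir}=\{a_r(X_i)-\mathbb P_na_r\}\{\varphi_r(\hat\varepsilon_i)-\hat\mu_r-\hat\nu_r^\top\rho(\hat\varepsilon_i)\},\qquad \hat\Omega=\frac1n\sum_{i=1}^n\hat\xi_i\hat\xi_i^\top+\frac{\mathrm{Id}}{r_n}.$$

Let $-\hat\Delta$ be the Jacobian matrix of $Z=(Z_r)_{r\le r_n}$ at $\hat\vartheta$, and define

$$\tilde\vartheta=\hat\vartheta+(\hat\Delta^\top\hat\Omega^{-1}\hat\Delta)^{-1}\hat\Delta^\top\hat\Omega^{-1}Z(\hat\vartheta).$$

**Theorem 3.2.** *Under (c1)–(c5), $\tilde\vartheta-\vartheta_0=\Sigma_{\rm eff}\mathbb P_ns+o_P(n^{-1/2})$. In particular $\sqrt n(\tilde\vartheta-\vartheta_0)\to N(0,\Sigma_{\rm eff})$ in distribution.*

### 3.3 Sharp comparison of the three variances

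Let $\kappa_1,\kappa_2$ be the eigenvalues of $VJ$, let $\kappa=\max(\kappa_1,\kappa_2)$, and put $\kappa_0=1$. In the location-scale family generated by $f$, the matrix $V$ is the asymptotic covariance of the sample mean and standard deviation, and $J^{-1}$ is the Cramér-Rao bound. So $\kappa$ is the largest inefficiency of a linear combination of these two statistics.

**Theorem 3.3.** *Assume (c1)–(c4). Then $\kappa_1,\kappa_2\ge1$, and $\kappa=1$ if and only if $f$ is normal. There are nonnegative definite matrices $I_0,I_1,I_2$ with*

$$I=\sum_{j=0}^2I_j,\qquad E\psi\psi^\top=\sum_{j=0}^2\kappa_jI_j,\qquad Ess^\top=\sum_{j=0}^2\kappa_j^{-1}I_j,\tag{3.1}$$

*and (1.2) holds in the ordering of nonnegative definite matrices.*

For $k=1$, the ratios $\Sigma_{\rm pl}/\Sigma_{\rm or}$ and $\Sigma_{\rm eff}/\Sigma_{\rm or}$ are therefore the arithmetic and harmonic means of $1,\kappa_1,\kappa_2$ with the same weights. The next theorem shows that all weights can be approached.

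**Theorem 3.4.** *Let $k=1$, let $f$ satisfy (c3), and fix a law of $X$ as in (c2).*

*(i) Let the family and the functions $m,\sigma$ vary subject to (c1), (c2), (c4) and (c6). The closure of the set of pairs $(\Sigma_{\rm pl}/\Sigma_{\rm or},\,\Sigma_{\rm or}/\Sigma_{\rm eff})$ is the convex hull of the points $(\kappa_j,1/\kappa_j)$, $j=0,1,2$. In particular*

$$\sup\frac{\Sigma_{\rm eff}}{\Sigma_{\rm or}}=\sup\frac{\Sigma_{\rm pl}}{\Sigma_{\rm or}}=\kappa,\qquad \sup\frac{\Sigma_{\rm pl}}{\Sigma_{\rm eff}}=\frac{(1+\kappa)^2}{4\kappa}.$$

*(ii) Fix a family satisfying (c1) for which $w$ is not a polynomial. Then $\beta\equiv0$ for all $m,\sigma$ as in (c2) if and only if $f$ is normal.*

*(iii) Fix a family and $m,\sigma$ satisfying (c1) and (c2), with $I>0$. There are densities $f^{(j)}$ satisfying (c3), with $f^{(j)}/f\to1$ uniformly, along which both $\Sigma_{\rm eff}/\Sigma_{\rm or}$ and $\Sigma_{\rm pl}/\Sigma_{\rm eff}$ tend to infinity.*

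By Theorems 3.1 and 3.2, $(1+\kappa)^2/(4\kappa)$ is thus the exact worst-case factor by which the variance of $\hat\vartheta$ can be reduced. By (iii), intervals based on the oracle formula can have asymptotic coverage arbitrarily close to zero, even when the error density is uniformly close to the normal one.

### 3.4 The homoscedastic transformation model

Suppose that $\sigma$, $\sigma_\vartheta$ and $\hat\sigma_\vartheta$ are replaced by one and the variance of $\varepsilon$ is left free. Keep only the first components of $\rho$, $\ell$ and $\hat\nu_r$, and let $\Pi$ project onto the constants. The same proofs, with the scale terms deleted, give Theorems 2.2, 3.1(i)–(ii), 3.2, 3.3 and 3.4(i). There is now a single eigenvalue,

$$\kappa=\mathrm{Var}(\varepsilon)\int\frac{f'^2}f.$$

For $d=1$ this is the model of Linton *et al.* (2008). We have not matched our conditions with theirs one by one. Theorem 3.1(ii) shows, however, that the oracle formula cannot hold throughout even this very smooth part of their model.

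## 4 Examples

### 4.1 A counterexample in closed form

Let $\vartheta_0=0$ and

$$\Lambda_\vartheta(y)=\int_0^y\big[2+\arctan\{\vartheta(1+z^2)\}\big]dz,\qquad f(e)=\frac1{2\cosh(ce)},\quad c=\frac\pi2.$$

Conditions (c1), (c3) and (c6) hold. Take any $m,\sigma$ as in (c2) that are not both constant. Here $w(z)=z/2+z^3/24$, $E\varepsilon^4=5$ and $E\varepsilon^6=61$. Hence

$$v(x,e)=a_2(x)(e^2-1)+a_3(x)(e^3-5e),$$

where $a_2$ and $a_3$ are the centred versions of $m\sigma/8$ and $\sigma^2/24$.

From $f''/f=c^2-2\ell_1'$ we get $E[\phi\ell_1']=\frac12E[c^2\phi-\phi'']$ for polynomials $\phi$. Integration by parts then gives $J=(c^2/2)\mathrm{Id}$, $\beta=(a_2,3a_3)$ and

$$E[g^2|X]=E[v'^2+\ell_1'v^2|X]=\tfrac12c^2E[v^2|X]=2c^2|\beta(X)|^2.$$

So $I>0$. Since $V=\mathrm{Id}$, we obtain, whatever $m$ and $\sigma$ are,

$$\frac{\Sigma_{\rm pl}}{\Sigma_{\rm or}}=1+\frac2{\pi^2}\approx1.203,\qquad \frac{\Sigma_{\rm eff}}{\Sigma_{\rm or}}=\Big(1-\frac{16}{\pi^4}\Big)^{-1}\approx1.197.$$

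### 4.2 The sinh-arcsinh family

The transformations $\Lambda_\vartheta(y)=\sinh(\vartheta\operatorname{arsinh}y)$ satisfy (c1) and (c6) on compact intervals in $(0,\infty)$. We have $w(z)=\vartheta_0^{-1}\sqrt{1+z^2}\operatorname{arsinh}z$. The only zero of $w''$ is a simple one at the origin. Hence the function $e\mapsto u''(x,e)=\sigma(x)w''(m(x)+\sigma(x)e)$ determines $m(x)$ and $\sigma(x)$, and $I>0$ unless both are constant. Parts (ii) and (iii) of Theorem 3.4 therefore apply to this family.

### 4.3 The size of the constants

For symmetric $f$ the matrices $V$ and $J$ are diagonal. The last column of the table is the infimum, over the models of Theorem 3.4(i), of the asymptotic coverage of the nominal 95% oracle interval.

| Error law | $\kappa$ | $(1+\kappa)^2/(4\kappa)$ | Coverage |
|---|---|---|---|
| normal | $1$ | $1$ | $0.950$ |
| logistic | $4(\pi^2+3)/45\approx1.144$ | $1.005$ | $0.933$ |
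| hyperbolic secant | $\pi^2/8\approx1.234$ | $1.011$ | $0.922$ |

Contamination has a larger effect. For the standardized mixture $0.9N(0,1)+0.1N(0,9)$ we have $V_{22}=11/6$. The Cauchy-Schwarz inequality gives $J_{22}\ge\{2af(a)\}^2/\mathrm{Var}(1\{|\varepsilon|\le a\})$, which exceeds one at $a=1.3/\sqrt{1.8}$. Hence $\kappa>11/6$.

## A Regularity conditions

Consider a function of a real variable $y$ and possibly of further variables in a compact rectangle. We call it *moderate* if it is infinitely differentiable and each partial derivative, including the function itself, is bounded by a polynomial in $|y|$. Sums, products and compositions of moderate functions are moderate.

**(c1)** $\Theta$ is a compact rectangle with $\vartheta_0$ in its interior. Each $\Lambda_\vartheta$ is an increasing bijection of $\mathbb R$, and $\Lambda_\vartheta(y)$ and $\Lambda_\vartheta^{-1}(y)$ are moderate functions of $(\vartheta,y)$.

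**(c2)** $X$ has a positive density $f_X$ on $[0,1]^d$. The functions $f_X$, $m$ and $\sigma$ are infinitely differentiable on this cube, and $\sigma>0$.

**(c3)** The density $f$ is positive, with mean zero and variance one. The function $\log f$ is moderate, and $\sup_e|e|^rf(e)<\infty$ for all $r>0$.

**(c4)** $I$ is nonsingular, and $\varepsilon(\vartheta)$ is independent of $X$ only for $\vartheta=\vartheta_0$.

**(c5)** $K$ is a product of symmetric Lipschitz densities supported on $[-1,1]$. The kernel $L$ is a positive symmetric density, $\log L$ is moderate, and $L(z)\le Ce^{-c|z|}$ for some $c,C>0$. The bandwidths satisfy $h\asymp n^{-\alpha_1}$ and $b\asymp n^{-\alpha_2}$, where

$$(2p+2)\alpha_1>1,\qquad 8\alpha_2>1,\qquad 2d\alpha_1+6\alpha_2<1.$$

The last condition below is needed only to verify the assumptions of NNV.

**(c6)** $k=1$, and $\dot\Lambda'_\vartheta(y)\ge c(1+|y|)^{-C}$ for some $c,C>0$.

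The normal kernel is allowed in (c5), and admissible bandwidths exist whenever $p\ge4d$. If $I$ is nonsingular, the second part of (c4) holds after shrinking $\Theta$, by (B.1) below. Shrinking $\Theta$ does not change the three variances, and we do so tacitly in Theorem 3.4 and Section 4. The estimators may be given any value when their definitions fail, which happens with probability tending to zero.

## B Proof of main results

Proposition C.1 justifies all differentiations under integral signs and all integrations by parts over $\mathbb R$.

Where (c5) is assumed, let $\delta=(nh^d)^{-1/2}$. Since $d\alpha_1<1/8$, there is $\gamma>0$ with

$$\delta^2b^{-3}+b\delta+b^4+h^{p+1}+(h/n)^{1/2}=O(n^{-1/2-2\gamma}).$$

Fix an integer $N\ge2+1/\gamma$, and then put $T=n^\eta$ with $\eta>0$ sufficiently small. We write $A\lesssim B$ if $|A|\le T^CB$ for large $n$, where $C$ does not depend on $n$, $\vartheta$ or $\eta$. The factor $T^C$ can thus be made smaller than any given power of $n$. For random quantities the bound must hold outside an event whose probability is $O(n^{-r})$ for every $r$. Polynomially many such bounds then hold simultaneously.

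### B.1 Proof of Proposition 2.1

Differentiation gives $\dot\varepsilon(\vartheta_0)=\{w(m+\sigma\varepsilon)-\dot m_{\vartheta_0}-\dot\sigma_{\vartheta_0}\varepsilon\}/\sigma$. Given $X$, this is orthogonal to $1$ and $\varepsilon$, because $E[\rho(\varepsilon(\vartheta))|X]=0$ for all $\vartheta$. Hence it equals $u(X,\varepsilon)$. Differentiating $E[\phi(\varepsilon(\vartheta))|X=x]$ for test functions $\phi$ shows that $\dot f_{\vartheta_0}(\cdot|x)=-\{fu(x,\cdot)\}'$.

For every $\vartheta$, replacing $f_\vartheta$ by $f_\vartheta(\cdot|x)$ in the definition of $p_\vartheta$ gives the true conditional density of $Y$. Therefore

$$\frac{p_\vartheta(Y|X)}{p_{\vartheta_0}(Y|X)}=\frac{f_\vartheta(\varepsilon(\vartheta))}{f_\vartheta(\varepsilon(\vartheta)|X)}.\tag{B.1}$$

The two densities on the right coincide at $\vartheta_0$. So

$$g(x,e)=\frac{\dot f_{\vartheta_0}(e)-\dot f_{\vartheta_0}(e|x)}{f(e)}=\frac{\{f(e)v(x,e)\}'}{f(e)}.\tag{B.2}$$

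It follows that $E[g|\varepsilon]=0$, and that $E[g\phi(\varepsilon)|X]=-E[v\phi'(\varepsilon)|X]$ for moderate $\phi$. Likewise $E[\ell\phi]=E[(1,\varepsilon)^\top\phi']$. Taking $\phi=1,\rho_1,\rho_2$ proves (2.1). $\square$

### B.2 Proof of Theorem 2.2

Define $\ell_\vartheta$ like $\ell$, with $f_\vartheta$ in place of $f$. Put

$$c_\vartheta(x)=E[\ell_\vartheta(\varepsilon(\vartheta))|X=x],\qquad \lambda_\vartheta=\log p_\vartheta(Y|X)+c_\vartheta(X)^\top\rho(\varepsilon(\vartheta)).$$

We first show that

$$\sup_\Theta|M_n-\mathbb P_n\lambda_\vartheta|+\sup_\Theta|\dot M_n-\mathbb P_n\dot\lambda_\vartheta|=o_P(n^{-1/2}).\tag{B.3}$$

Let $\tilde M_n$ be $M_n$ with $\hat f_\vartheta$ replaced by $f_\vartheta$. By Proposition C.3, $M_n=\tilde M_n+B_n+R_1$. Here $B_n$ and $\dot B_n$ are $\lesssim b^4$, we have $\sup|R_1|\lesssim bn^{-1/2-2\gamma}$, and the $N$th derivatives of $R_1$ are $\lesssim b^{-N}$.

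Put $R_2=\tilde M_n-\mathbb P_n\lambda_\vartheta$. With $D_\vartheta$ as in Proposition C.2, Taylor's formula gives

$$\tilde M_n(\vartheta)-\mathbb P_n\log p_\vartheta-\frac1n\sum_i\ell_\vartheta(\varepsilon_i(\vartheta))^\top D_\vartheta(X_i)\lesssim\delta^2.$$

Hence $R_2(\vartheta)\lesssim n^{-1/2-2\gamma}$, by Proposition C.2(ii). By Proposition C.2(i), the derivatives of $R_2$ up to order $N$ are $\lesssim1$ on $\Theta$. The bound on $R_2$ therefore extends from a grid of mesh $1/n$ to all of $\Theta$.

For smooth $R$ and all small $t>0$ we have the interpolation inequality

$$\|\partial_jR\|_\infty\le C_N\big(t^{-1}\|R\|_\infty+t^{N-1}\|\partial_j^NR\|_\infty\big).$$

It follows by applying Markov's inequality for polynomials to the Taylor polynomial of degree $N-1$ on a segment of length $t$. Take $t=bn^{-\gamma}$ for $R_1$ and $t=n^{-\gamma}$ for $R_2$. Both gradients are then $\lesssim n^{-1/2-\gamma}+(nb)^{-1}$, which proves (B.3).

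Now $E\lambda_\vartheta=E\log p_\vartheta$. By Jensen's inequality, (B.1) and (c4), this function has its unique maximum at $\vartheta_0$, with Hessian $-I$. Since $\lambda_\vartheta$ is a moderate function of $(\vartheta,X,\varepsilon)$, the uniform law of large numbers applies to it and to its derivatives. So $\hat\vartheta$ is consistent, and $\mathbb P_n\dot\lambda_{\hat\vartheta}=o_P(n^{-1/2})$ by (B.3). Taylor's formula and (B.3) give

$$\hat\vartheta-\vartheta_0=I^{-1}\mathbb P_n\dot\lambda_{\vartheta_0}+o_P(n^{-1/2}),$$

$$2n\{M_n(\hat\vartheta)-M_n(\vartheta_0)\}=n(\hat\vartheta-\vartheta_0)^\top I(\hat\vartheta-\vartheta_0)+o_P(1).$$

It remains to compute $\dot\lambda_{\vartheta_0}$. Since $\int\ell_\vartheta f_\vartheta=0$,

$$c_\vartheta(x)=\int\ell_\vartheta(y)\{f_\vartheta(y|x)-f_\vartheta(y)\}\,dy.$$

Thus $c_{\vartheta_0}\equiv0$, but by (B.2) the gradient of $c_\vartheta^\top$ at $\vartheta_0$ is $-\beta$. This is the term that does not cancel. We obtain $\dot\lambda_{\vartheta_0}=\psi$, and $E\psi\psi^\top=I+E[\beta V\beta^\top]$ by (2.1). $\square$

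### B.3 Proof of Theorem 3.1

We use two facts about a parametric model that is differentiable in quadratic mean with nonsingular information $\mathcal I(t)$; see van der Vaart (1998, Theorems 8.11 and 8.9).

- The left side of (i) is at least $a^\top\mathcal I(\vartheta_0)^{-1}a$.
- If $\sqrt n(\bar\vartheta_n-t)$ has a limit law under every $t$ in an open set, then for almost every such $t$ this law is the convolution of $N(0,\mathcal I(t)^{-1})$ with a probability measure.

Compute $m_t$, $\sigma_t$ and $f_t$ under $P$. Under $P_t$, let $X$ keep its law and let $\Lambda_t(Y)=m^t(X)+\sigma^t(X)\varepsilon$. Here $\varepsilon$ is independent of $X$ with density $f_t$, and

$$(m^t,\sigma^t)=(m_t,\sigma_t)-\sigma\cdot(t-\vartheta_0)^\top\beta J^{-1}.$$

The density $f_t$ has mean zero and variance one. By Proposition C.1, conditions (c1)–(c3) hold for $t$ near $\vartheta_0$, with $t$ as an additional smooth parameter. The densities of $P_t$ are positive and smooth in $t$, and the information $\mathcal I(t)$ is continuous. So the family is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Its score at $\vartheta_0$ is $g-\beta J^{-1}\ell=s$. Hence $\mathcal I(\vartheta_0)^{-1}=\Sigma_{\rm eff}$, which proves (i).

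Let $\mathcal K(t,\vartheta)$ be the Kullback-Leibler divergence from $P_t$ to the model $p_\vartheta$ computed under $P_t$. It is smooth and nonnegative. It vanishes at $\vartheta=t$, where its Hessian in $\vartheta$ is $I(P_t)$. For $t$ near $\vartheta_0$ it is therefore strongly convex in $\vartheta$ on a fixed neighbourhood of $\vartheta_0$. Outside that neighbourhood it is positive, by (c4) for $P$ and compactness. This gives (c4) for $P_t$, and shows that $\Sigma_{\rm or}(P_t)$ is continuous in $t$.

If $\beta\not\equiv0$, then $a^\top\Sigma_{\rm or}a<a^\top\Sigma_{\rm eff}a$ for some $a$. By continuity, $a^\top\Sigma_{\rm or}(P_t)a<a^\top\mathcal I(t)^{-1}a$ for all $t$ near $\vartheta_0$. The second fact now gives (ii).

For (iii) we check the assumptions of NNV in turn, reading their conditions in $x$ on the support of $X$. Their (a4), (a6), and the moment and smoothness conditions in (a5) follow from Proposition C.1. Their (a5) also requires a continuous density of $(\dot\Lambda_\vartheta(Y),X)$. At $(\dot\Lambda_\vartheta(y),x)$ this density is the density of $(Y,X)$ divided by $\dot\Lambda'_\vartheta(y)$. By (c6) it tends to zero as $|y|\to\infty$, uniformly in $x$, so it is continuous even if $\dot\Lambda_\vartheta$ is bounded. Finally, their function $G$ is $-\partial_\vartheta\mathcal K(t,\cdot)$, so (a7) follows from strong convexity. $\square$

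### B.4 Proof of Theorem 3.2

Define

$$\xi_r=\{a_r(X)-Ea_r\}\{\varphi_r(\varepsilon)-E\varphi_r-E[\varphi_r\ell^\top]\rho\},$$

and put $\xi=(\xi_r)_{r\le r_n}$, $\Omega=E\xi\xi^\top+\mathrm{Id}/r_n$ and $\Delta=E\xi g^\top$. Since $E[\xi\ell^\top|X]=0$, also $\Delta=E\xi s^\top$. By Proposition 2.1, the $r$th row of $\Delta$ is $-E[(a_r-Ea_r)\varphi_r'u^\top]$.

Consider the operator on $L^2$ that centres a function given $X$ and given $\varepsilon$, and then maps $\phi$ to $\phi-E[\phi\ell^\top|X]\rho$. It is bounded, sends $a_r\varphi_r$ to $\xi_r$, and fixes the components of $s$. So these components lie in the closed span of the $\xi_r$.

The $j$th component of $s_n=\Delta^\top\Omega^{-1}\xi$ is the function $c^\top\xi$ that minimizes $E(s^{(j)}-c^\top\xi)^2+|c|^2/r_n$, where $s^{(j)}$ is the $j$th component of $s$. Comparison with fixed, finitely supported $c$ shows that $s_n\to s$ in $L^2$. Consequently

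$$\Delta^\top\Omega^{-1}\Delta=Es_ns^\top\to\Sigma_{\rm eff}^{-1},\qquad \mathbb P_n(s_n-s)=o_P(n^{-1/2}).$$

Up to a term $\lesssim\delta n^{-1/2}$, the statistic $Z_r(\vartheta_0)$ is the sample mean of $\{a_r(X_i)-Ea_r\}\{\varphi_r(\hat\varepsilon_i(\vartheta_0))-E\varphi_r\}$. Apply Taylor's formula, and Proposition C.2(ii) with $A(x,e)=-\{a_r(x)-Ea_r\}\varphi_r'(e)(1,e)^\top$. This gives

$$Z(\vartheta_0)-\mathbb P_n\xi\lesssim n^{-1/2-2\gamma}.$$

By Proposition C.2(i) the second derivatives of $Z$ are $\lesssim1$. The same proposition and Theorem 2.2 show that $\hat\Delta-\Delta$ and $\hat\Omega-\Omega$ are $O_P(T^C\delta)$, and that

$$Z(\hat\vartheta)=Z(\vartheta_0)-\hat\Delta(\hat\vartheta-\vartheta_0)+O_P(T^C/n).$$

The norms of $\Omega^{-1}$ and $\hat\Omega^{-1}$ are at most $r_n\lesssim1$. Substitution in the definition of $\tilde\vartheta$ yields

$$\tilde\vartheta-\vartheta_0=(\Delta^\top\Omega^{-1}\Delta)^{-1}\mathbb P_ns_n+o_P(n^{-1/2}).\qquad\square$$

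### B.5 Proof of Theorem 3.3

Choose an invertible matrix $H$ such that $\tilde\rho=H\rho$ has covariance $\mathrm{Id}$ and $\tilde\ell=H^{-\top}\ell$ has covariance $\mathrm{diag}(\kappa_1,\kappa_2)$. By (2.1), $E\tilde\ell\tilde\rho^\top=\mathrm{Id}$. Hence $\tilde\ell-\tilde\rho$ is orthogonal to $1$ and $\rho$, and has covariance $\mathrm{diag}(\kappa_1-1,\kappa_2-1)$. So $\kappa_j\ge1$, and

$$\tilde\ell_j=\tilde\rho_j+\sqrt{\kappa_j-1}\,\omega_j$$

for orthonormal $\omega_1,\omega_2\in L^2(f)$ that are orthogonal to $1$ and $\rho$.

If $\kappa=1$, both $\ell_1$ and $e\ell_1-1$ are polynomials of degree at most two. Then $\ell_1$ is affine and $f$ is normal. Conversely, $\ell=\rho$ for normal $f$.

For $j=1,2$ put $g_j(X)=E[g\omega_j|X]$ and $I_j=Eg_jg_j^\top$. By Bessel's inequality, $I_0=I-I_1-I_2\ge0$. Since $E[g\tilde\ell_j|X]=\sqrt{\kappa_j-1}\,g_j$,

$$\beta V\beta^\top=\sum_{j=1}^2(\kappa_j-1)g_jg_j^\top,\qquad \beta J^{-1}\beta^\top=\sum_{j=1}^2\frac{\kappa_j-1}{\kappa_j}g_jg_j^\top.$$

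This proves (3.1), and with it $\Sigma_{\rm or}\le\Sigma_{\rm eff}$ and $\Sigma_{\rm pl}\le\kappa\Sigma_{\rm or}$. Next, $E[\psi\ell^\top|X]=0$ gives $E\psi s^\top=E\psi g^\top=I$. The Cauchy-Schwarz inequality then gives $\Sigma_{\rm eff}\le\Sigma_{\rm pl}$.

For the last inequality, reparametrize linearly so that $I=\mathrm{Id}$, and put $S=Ess^\top$. Since $\kappa_j+\kappa/\kappa_j\le1+\kappa$, (3.1) gives

$$\Sigma_{\rm pl}\le(1+\kappa)\mathrm{Id}-\kappa S\le\frac{(1+\kappa)^2}{4\kappa}S^{-1}.$$

The second step applies $z(1+\kappa-\kappa z)\le(1+\kappa)^2/(4\kappa)$ to the eigenvalues of $S$. $\square$

### B.6 Proof of Theorem 3.4

*(i)* By (3.1), the pair equals $\sum_j(I_j/I)(\kappa_j,1/\kappa_j)$. It suffices to approximate arbitrary weights $\pi_0,\pi_1,\pi_2\ge0$ with sum one.

Choose a unit vector $\omega_0\in L^2(f)$ orthogonal to $1,\rho,\omega_1,\omega_2$. Approximate $\sum_j\sqrt{\pi_j}\,\omega_j$ in $L^2(f)$ by a function $\omega\in C_c^\infty$ orthogonal to $1,e,e^2$. This is possible because a dense subspace meets a closed subspace of finite codimension in a dense subset. Put

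$$v_0(e)=\frac1{f(e)}\int_{-\infty}^e\omega f.$$

Then $v_0\in C_c^\infty$ and $(fv_0)'/f=\omega$. Integration by parts gives $\Pi v_0=0$.

Take $c>\sup|v_0|$, $w(y)=cy+\int_0^yv_0$ and $\Lambda_\vartheta(y)=y+\vartheta w(y)$, for $\vartheta$ near $\vartheta_0=0$. This family satisfies (c1) and (c6). Let $\sigma\equiv1$ and $m(x)=tx^{(1)}$, where $x^{(1)}$ is the first coordinate. Proposition 2.1 and Taylor's formula give, as $t\to0$,

$$g/t\to(X^{(1)}-EX^{(1)})\,\omega(\varepsilon)\quad\text{in }L^2.$$

So $I>0$ for small $t\ne0$, and $I_j/I\to(E\omega\omega_j)^2/E\omega^2$ for $j=1,2$. These limits are as close to $\pi_j$ as we wish. The first two suprema correspond to weight one on $\kappa$. The third corresponds to equal weights on $1$ and $\kappa$.

*(ii)* For normal $f$ we have $\ell=\rho$, so $\beta\equiv0$ by (2.1). Otherwise $r=(1-\Pi)\ell'$ is nonzero, as in B.5. Put

$$\Phi(\mu,\tau)=\tau^{-1}E[w(\mu+\tau\varepsilon)r(\varepsilon)^\top],\qquad \mu\in\mathbb R,\ \tau>0.$$

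Since $\beta=-E[v\ell'^\top|X]$, we have $\beta(x)=E\Phi(m(X),\sigma(X))-\Phi(m(x),\sigma(x))$. If this vanishes for all $m,\sigma$, then $\Phi$ is constant. As $r$ is orthogonal to affine functions, letting $\tau\to0$ shows that $\Phi\equiv0$.

Let $\phi$ be a nonzero component of $rf$. It is a real Schwartz function, so its Fourier transform $\mathcal F\phi$ is nonzero at two points $\pm z_0\ne0$. Taking Fourier transforms in $\mu$ gives $(\mathcal Fw)(z)\,(\mathcal F\phi)(-\tau z)=0$ as tempered distributions, for every $\tau>0$. Hence $\mathcal Fw$ is supported at the origin. Then $w$ is a polynomial, contrary to assumption.

*(iii)* Since $I>0$, some $v(x_0,\cdot)$ is nonzero. It is orthogonal to affine functions and hence not affine. So there is $e_0$ with $v(x_0,e_0)\ne0$ and $v''(x_0,e_0)\ne0$. Take $\phi\in C_c^\infty$, supported near $e_0$, such that $d\nu=\phi^2(2f)^{-1}de$ is a probability measure. Put

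$$f^{[t]}(e)=f(e)+t^{-7}\frac{d^3}{de^3}\{\phi(e)\cos(t^2e)\}.$$

The moments of order at most two are unchanged. As $t\to\infty$, we have $f^{[t]}/f\to1$ uniformly, so (c3) holds for large $t$. On the support of $\phi$, the derivative of $f^{[t]}$ is $t\phi(e)\cos(t^2e)+O(1)$.

Mark quantities computed under $f^{[t]}$ in the same way. The difference $v^{[t]}-v$ is affine in $e$, with coefficients tending to zero uniformly in $x$. Hence, in $L^2(f)$ and uniformly in $x$,

$$\frac{g^{[t]}}t=\frac{v\,\phi\cos(t^2e)}f+o(1),\qquad \frac{\ell^{[t]}}t=-(1,e)^\top\frac{\phi\cos(t^2e)}f+o(1).$$

Also $V^{[t]}\to V$. Put $\beta_\infty(x)=\int v(x,e)(1,e)\,d\nu$. The Riemann-Lebesgue lemma gives

$$t^2\Sigma_{\rm or}^{[t]}\to\frac1{A_1},\qquad t^2\Sigma_{\rm eff}^{[t]}\to\frac1{A_2},\qquad \Sigma_{\rm pl}^{[t]}\to\frac{E[\beta_\infty V\beta_\infty^\top]}{A_1^2},$$

where

$$A_1=E\int v(X,e)^2d\nu,\qquad A_2=E\min_{c_0,c_1}\int\{v(X,e)-c_0-c_1e\}^2d\nu.$$

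If the support of $\phi$ is small, the choice of $e_0$ makes $A_1$, $A_2$ and the third limit positive. Thus $\Sigma^{[t]}_{\rm pl}/\Sigma^{[t]}_{\rm eff}\to\infty$ and $\Sigma^{[t]}_{\rm eff}/\Sigma^{[t]}_{\rm or}\to A_1/A_2$. As the support shrinks to $e_0$, we have $A_1\to Ev(X,e_0)^2>0$ and $A_2\to0$. A diagonal sequence proves the claim. $\square$

## C Auxiliary results

**Proposition C.1.** *Assume (c1)–(c3). Then $m_\vartheta(x)$ and $\sigma_\vartheta(x)>0$ are infinitely differentiable in $(\vartheta,x)$, and $\varepsilon(\vartheta)$ is a moderate function of $(\vartheta,X,\varepsilon)$. The densities $f_\vartheta(y|x)$, $f_\vartheta(y)$ and $p_\vartheta(y|x)$ have moderate logarithms and decrease faster than any power of $|y|$, uniformly in $(\vartheta,x)$. The same holds jointly in any additional parameter in which (c1)–(c3) hold jointly and uniformly.*

**Proof.** The function $\Lambda_\vartheta(\Lambda_{\vartheta_0}^{-1}(m(x)+\sigma(x)e))$ is moderate and strictly increasing in $e$. This gives the claims on $m_\vartheta$, $\sigma_\vartheta$ and $\varepsilon(\vartheta)=\chi(\vartheta,X,\varepsilon)$. The inverse $\chi^{-1}$ in the last argument is also moderate. So are $(\chi^{-1})'$ and its reciprocal $\chi'\circ\chi^{-1}$, and hence $\log(\chi^{-1})'$.

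Therefore $f_\vartheta(\cdot|x)=f(\chi^{-1})(\chi^{-1})'$ has a moderate logarithm. It decreases rapidly because $|y|$ is bounded by a polynomial in $|\chi^{-1}(y)|$. Each of its derivatives is bounded by a polynomial times the density itself. Averaging over $x$ preserves these bounds and the polynomial bound on the logarithm, which gives the claim for $f_\vartheta$. A further change of variables gives it for $p_\vartheta$. An additional parameter changes nothing in this argument. $\square$

In particular $|Y|+\sup_\vartheta|\varepsilon(\vartheta)|$ has all moments. Below we may therefore assume that it is at most $T/4$ for all observations.

**Proposition C.2.** *Assume (c1)–(c3) and (c5), and put $D_\vartheta=(\hat m_\vartheta-m_\vartheta,\ \hat\sigma_\vartheta-\sigma_\vartheta)^\top/\sigma_\vartheta$.*

*(i) Simultaneously for all $i$ and $\vartheta$, the quantities $D_\vartheta(X_i)$ and $\hat\varepsilon_i(\vartheta)-\varepsilon_i(\vartheta)$ and their gradients in $\vartheta$ are $\lesssim\delta$. The derivatives in $\vartheta$ of $\hat\varepsilon_i(\vartheta)$ and $\log\hat\sigma_\vartheta(X_i)$ up to order $N$ are $\lesssim1$.*

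*(ii) Let $A(x,e)\in\mathbb R^2$ be bounded by a polynomial in $|e|$, and let $a(x)=E[A(X,\varepsilon(\vartheta))|X=x]$ be Lipschitz. Then*

$$\frac1n\sum_iA(X_i,\varepsilon_i(\vartheta))^\top D_\vartheta(X_i)-\frac1n\sum_ia(X_i)^\top\rho(\varepsilon_i(\vartheta))\lesssim h^{p+1}+\delta^2+(h/n)^{1/2}.$$

*The bound depends on $A$ only through the polynomial and the Lipschitz constant.*

**Proof.** Let $U(z)$ be the vector of monomials of degree at most $p$, and put $z_j=(X_j-x)/h$. The local polynomial weights are

$$W_j(x)=\delta^2U(0)^\top G_n(x)^{-1}U(z_j)K(z_j),\qquad G_n(x)=\delta^2\sum_jU(z_j)U(z_j)^\top K(z_j).$$

Apply Bernstein's inequality given $X_i$, and note that $\delta\log n=o(h)$. Outside a negligible event, the following statements hold for all $i$.

- The smallest eigenvalue of $G_n(X_i)$ is bounded away from zero.
- At most $Cnh^d$ covariates lie within distance $h$ of $X_i$ in the maximum norm.
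- If $X_i$ is at distance at least $h$ from the boundary, then $G_n(X_i)=f_X(X_i)G_0+O(h)$, where $G_0=\int UU^\top K$.

Hence $|W_j(X_i)|\le C\delta^2$, and the row and column sums of $|W_j(X_i)|$ are bounded. The equivalent kernel $K^*=U(0)^\top G_0^{-1}UK$ integrates to one. For $X_j$ at distance at least $2h$ from the boundary, Bernstein's inequality therefore gives

$$\sum_iW_j(X_i)=\frac{\delta^2}{f_X(X_j)}\sum_iK^*\Big(\frac{X_j-X_i}h\Big)+O(h)=1+O(h).\tag{C.1}$$

Only $O(nh)$ indices $j$ are excluded.

Now condition on the covariates. For independent centred pairs $(\xi_j,\xi_j^*)$ with uniformly bounded moments of order $r\ge2$, the inequalities of Burkholder and Minkowski give

$$\Big\|\sum_jc_j\xi_j\Big\|_r\le C_r\Big(\sum_jc_j^2\Big)^{1/2},\qquad \Big\|\sum_{i\ne j}c_{ij}\xi_i\xi_j^*\Big\|_r\le C_r\Big(\sum_{i\ne j}c_{ij}^2\Big)^{1/2}.\tag{C.2}$$

For the second bound, apply the martingale inequality twice to each of the sums over $i<j$ and $i>j$. As $r$ is arbitrary, these are bounds in the sense of $\lesssim$.

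The weights reproduce polynomials of degree $p$, so the biases are $O(h^{p+1})$. By (C.2), the errors of $\hat m_\vartheta(X_i)$, $\hat s_\vartheta(X_i)$ and their gradients are $\lesssim\delta$. Their derivatives in $\vartheta$ of any fixed order are $\lesssim1$, because the absolute row sums are bounded. A grid of mesh $1/n$ makes the bounds uniform in $\vartheta$. In particular $\hat\sigma_\vartheta(X_i)$ is bounded away from zero, and (i) follows.

For (ii), linearize $\hat\sigma_\vartheta=(\hat s_\vartheta-\hat m_\vartheta^2)^{1/2}$. This gives

$$D_\vartheta(X_i)-\sum_jW_j(X_i)H_\vartheta(X_i,X_j)\rho(\varepsilon_j(\vartheta))\lesssim h^{p+1}+\delta^2,$$

where $H_\vartheta$ is a smooth nonrandom $2\times2$ matrix with $H_\vartheta(x,x)=\mathrm{Id}$. Insert this and write $A=a+(A-a)$.

In the double sum belonging to $A-a$, the diagonal is $\lesssim\delta^2$. By (C.2) the rest is $\lesssim n^{-1}h^{-d/2}\le\delta^2$. In the double sum belonging to $a$, the coefficient of $n^{-1}\rho(\varepsilon_j(\vartheta))$ is $a(X_j)^\top+O(h)$ by (C.1), except for $O(nh)$ indices at which it is bounded. By (C.2) the resulting error is $\lesssim(h/n)^{1/2}$. $\square$

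**Proposition C.3.** *Assume (c1)–(c3) and (c5). Then*

$$\frac1n\sum_i\log\frac{\hat f_\vartheta(\hat\varepsilon_i(\vartheta))}{f_\vartheta(\hat\varepsilon_i(\vartheta))}=B_n(\vartheta)+R_1(\vartheta),$$

*where the following bounds hold simultaneously for all $\vartheta$. The function $B_n$ and its derivatives up to order $N$ are $\lesssim b^4$. The derivatives of $R_1$ of order $j\le N$ are $\lesssim b^{-j}$, and $R_1\lesssim\delta^2b^{-2}+b^2\delta$.*

**Proof.** Write $q=f_\vartheta$, $\hat q=\hat f_\vartheta$, $L_b=L(\cdot/b)/b$ and $q_b=L_b*q$.

*Step 1: the bias.* Let $|y|\le T$. Since $\log q$ is moderate and $\eta$ is small,

$$q(y)\ge\exp(-T^C),\qquad \tfrac12\le\frac{q(y+z)}{q(y)}\le2\quad\text{for }|z|\le\sqrt b.\tag{C.3}$$

Let $\partial$ be any partial derivative in $(\vartheta,y)$ of order at most $N$. Expand $\partial q(y+bz)$ to second order for $|z|\le b^{-1/2}$, and use the symmetry and exponential tails of $L$. This gives $\partial(q_b-q)(y)\lesssim b^2q(y)$. The range $|z|>b^{-1/2}$ contributes $O(\exp(-cb^{-1/2}))$, which is negligible by (C.3).

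So $r=q_b/q-1$ and its derivatives up to order $N$ are $\lesssim b^2$ on $[-T,T]$. Define

$$B_n(\vartheta)=\int_{-T}^Tq\,\{\log(1+r)-r\}\,dy.$$

The expression in braces is $r^2$ times a smooth function of $r$, which gives the bounds on $B_n$.

*Step 2: the derivatives.* Put $z_{il}=\{\hat\varepsilon_i(\vartheta)-\hat\varepsilon_l(\vartheta)\}/b$. By Proposition C.2(i), a derivative of order $j\le N$ of $L(z_{il})$ in $\vartheta$ is $\lesssim b^{-j}(1+|z_{il}|)^CL(z_{il})$. Moreover

$$\sum_l(1+|z_{il}|)^CL(z_{il})\lesssim\sum_lL(z_{il}).$$

Indeed, the terms with $|z_{il}|>T$ have total $o(1)$, while the right side is at least $L(0)$. Hence the derivatives of order $j$ of $\log\sum_lL(z_{il})$ are $\lesssim b^{-j}$. Those of $\log f_\vartheta(\hat\varepsilon_i(\vartheta))$ are $\lesssim1$. This proves the derivative bounds for $R_1$. By a grid argument it now suffices to bound $R_1$ at a fixed $\vartheta$.

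*Step 3: the residual distribution.* Let $F$ be the law with density $q$. Let $F_n$ and $Q$ be the empirical measures of the $\varepsilon_i(\vartheta)$ and the $\hat\varepsilon_i(\vartheta)$. Apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $F$. By monotonicity,

$$F_n(A)-F(A)\lesssim\{F(A)/n\}^{1/2}+1/n$$

simultaneously for all intervals $A$. The residuals differ from the errors by $\lesssim\delta$, and $q$ is bounded. Hence $Q$ is supported in $[-T/2,T/2]$, and $Q(A)-F(A)\lesssim\delta$ for all intervals. Using (C.3), we also obtain

$$Q(A)-F(A)\lesssim\delta\sqrt{q(y)}+\delta^2\quad\text{for intervals }A\subset[y-bT,y+bT],\ |y|\le T.\tag{C.4}$$

Put $\zeta=\hat q-q_b=L_b*(Q-F)$ and $\tau=\delta^2/b^2$. Integrate by parts on $[y-bT,y+bT]$, outside which the kernel and its derivative are negligible. For some $C_0$,

$$|\zeta(y)|+b|\zeta'(y)|\le T^{C_0}\{\sqrt{\tau q(y)}+\tau\},\qquad |y|\le T.\tag{C.5}$$

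*Step 4: linearizing the logarithm.* Split $[-T,T]$ into $\lceil2T/b\rceil$ cells of length at most $b$. By (C.3), $q$ varies by at most a factor two on each cell. By (C.4), each cell has $Q$-mass $\lesssim b(q+\tau)$. Call a cell heavy if $q\ge T^{2C_0+2}\tau$ throughout it, and light otherwise.

On light cells $q$ and $\zeta$ are $\lesssim\tau$, and the total $Q$-mass of these cells is $\lesssim\tau$. At every residual $L(0)/(nb)\le\hat q\le C/b$, so that $\log(\hat q/q_b)\lesssim1$ there. The light cells thus contribute $\lesssim\tau$ to each of $\int\log(\hat q/q_b)\,dQ$ and $\int\zeta q/q_b\,dy$.

On a heavy cell, (C.5) gives $|\zeta|\le q_b/2$. It also shows that the supremum and the total variation of $\zeta/q_b$ on the cell are $\lesssim\sqrt{\tau/q}$. Replacing $\log(\hat q/q_b)$ by $\zeta/q_b$ changes the $Q$-integral over the cell by $\lesssim(\tau/q)\,bq=b\tau$. By (C.4) and integration by parts, replacing $Q$ by $F$ then changes it by $\lesssim\sqrt{\tau/q}\cdot b\sqrt{\tau q}=b\tau$. Summing over all cells gives

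$$\int\log\frac{\hat q}{q_b}\,dQ-\int_{-T}^T\frac\zeta{1+r}\,dy\lesssim\tau.\tag{C.6}$$

*Step 5: the linear terms.* Each of the densities $\hat q$, $q_b$ and $q$ has mass $O(1/n)$ outside $[-T,T]$. So $\int_{-T}^T\zeta$ and $\int_{-T}^Tqr$ are $O(1/n)$. By Step 3, the primitive $\int_{-\infty}^y\zeta$ and the distribution function of $Q-F$ are $\lesssim\delta$. Since $r$ and $r'$ are $\lesssim b^2$, integration by parts gives

$$\int_{-T}^T\frac\zeta{1+r}\,dy\lesssim b^2\delta+\frac1n,\qquad \int\log(1+r)\,dQ-B_n(\vartheta)\lesssim b^2\delta+\frac1n.$$

Finally, $\log(\hat q/q)=\log(\hat q/q_b)+\log(1+r)$ and $1/n\le\tau$. Together with (C.6) this gives $R_1\lesssim\tau+b^2\delta$. $\square$
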